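# Battery Capacity versus Look-Ahead in Bidirectional Energy Control: The Role of the Tariff and the Entry Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the residential storage model of Li and Dong, in which a lossy battery with entry and usage costs stores renewable energy and trades with the grid in both directions. Load and generation are arbitrary, and prices come in arbitrary order from a known tariff. We ask what capacity $B$ a real-time policy needs to come within $\epsilon$ of the long-run cost of the $T$-slot look-ahead policy. Let $\Gamma$ be the rate limit, $\kappa$ the entry cost, and $K(\epsilon)$ the length of the $(\kappa+\epsilon)/\Gamma$-neighborhood of the set of prices, multiplied by $\Gamma/(2\epsilon)$. We give a frame-based algorithm for which capacity $O(T\Gamma K(\epsilon))$ suffices. We prove that every real-time policy, randomized or not, needs this order. The lower bound assumes that $T\ge3$, that the battery holds $T/3$ slots of charging, that charging is no faster than discharging or exporting and has no larger entry cost, and that positive prices exceed the degradation costs by a stated margin. The constants depend only on the efficiencies and the ratio of the rate limits. Under these conditions, a finite battery can close the gap completely if and only if the tariff is finite and $\kappa=0$. A positive entry cost leaves a gap of order $T\Gamma\kappa/B$ for large $B$, even when prices never change.

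**Index Terms**—Energy storage, energy selling, entry cost, Lyapunov optimization, look-ahead, lower bound

## I. Introduction

A battery lets a household with renewable generation choose when to buy energy and when to sell it. Good choices depend on future load, generation and prices, which are hard to predict. A larger battery makes mistakes cheaper, so capacity can to some extent replace a forecast.

Li and Dong [1] study this tradeoff in a detailed model. It has separate buying and selling prices, an export limit shared by the battery and the renewable source, conversion losses, a fixed *entry cost* for each charging or discharging action, and a convex *usage cost*. They bound the gap between a real-time algorithm and a policy that sees each frame of $T$ slots in advance. For capacity $B$, rate limit $\Gamma$ and highest price $P^{\max}$, their long-run bound is at least $T\Gamma^2P^{\max}/B$.

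This bound is the same for a flat tariff, a three-stage tariff and a continuously varying price with the same extremes. It also does not depend on the entry cost. In this paper, we determine how far it can be improved for a given tariff. The answer depends on how the prices are placed, and the entry cost affects it by spreading each price into an interval.

### A. Related Works

The $T$-slot look-ahead benchmark and the $O(T/V)$ guarantee for drift-plus-penalty control with weight $V$ are due to Neely [3], [4]. Entry costs appear in the storage model of Urgaonkar *et al.* [5]. Arbitrary inputs with entry and usage costs are treated in [2] and, with selling and losses, in [1]. These are the closest works. Qin *et al.* [6] handle lossy storage with convex costs and stochastic inputs. All these guarantees use quadratic Lyapunov functions and depend on the range of the prices or marginal costs. We are not aware of a published bound for the look-ahead benchmark that reflects the finer structure of the tariff.

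Lower bounds are known for other criteria. They include the competitive ratio [7], regret against a fixed class of policies [8], and regret under i.i.d. prices [9]. In [9], the rate depends on the price distribution near its median. Our inputs have no distribution, and the whole price set matters.

We use several known ideas. Assigning a Lagrangian value to stored energy is standard [10], and non-quadratic Lyapunov functions have given optimal tradeoffs in stochastic queueing [11]. Our main drift inequality is a form of relative smoothness [12], [13], with an additive error as in [14]. The usage cost is handled by online gradient descent [15]. Our lower bound uses a hidden martingale value of energy, in the spirit of consistent prices in markets with transaction costs [16].

### B. Contributions

We define an effective number of prices $K(\epsilon)$ in (5) and prove the following.

- For every tariff in the model of [1], capacity $50\,T\Gamma K(\epsilon)/\eta_c$ suffices for a long-run gap of at most $\epsilon$, where $\eta_c$ is the charging efficiency (Theorem 1). The algorithm knows the tariff, $T$ and the horizon, and uses no statistics.
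- The same order is necessary for all real-time policies (Theorem 2). This requires $T\ge3$, a battery that holds $T/3$ slots of charging, and conditions (A1)–(A3) of Section V on the rates, entry costs and price margin.
- Under these conditions, with $k$ prices and no entry cost, the gap vanishes at a capacity of order $kT\Gamma$. In every other case it is positive at all such capacities (Corollary 1).
- Under the same conditions and for large batteries, the factor $P^{\max}$ above can be replaced by the length of the $\kappa/\Gamma$-neighborhood of the prices, where $\kappa$ is the entry cost. When that length is positive, the resulting order is optimal (Corollary 2).

The numerical constants are not optimized. The results describe scaling and are not sizing rules.

### C. Organization and Notations

Section II gives the model. Section III defines the gap and constructs the Lyapunov function. Section IV presents the algorithm, and Section V the upper and lower bounds. Section VI evaluates them for specific tariffs, and Section VII concludes. Proofs are in the appendices.

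*Notations:* We write $[a]^+=\max\{a,0\}$. For a bounded nonempty $A\subset\mathbb R$, $|A|_\ell$ is the Lebesgue measure of $\{v:\operatorname{dist}(v,A)\le\ell\}$. For $\ell>0$,

$$|A|_\ell\ge2\ell,\qquad |aA|_{a\ell}=a|A|_\ell\ \ (a>0),\qquad |A|_{a\ell}\le a|A|_\ell\ \ (a\ge1).\tag{1}$$

The last inequality holds because each component of the neighborhood has length at least $2\ell$ and grows by $2(a-1)\ell$.

**Table I. Main symbols**

| Symbol | Meaning |
|---|---|
| $B$, $B_t$, $x_t$ | usable capacity, battery level, and its change in slot $t$ |
| $r$, $\Gamma$ | $\eta_cR_{\max}$ and $\max\{\eta_cR_{\max},D_{\max}/\eta_d\}$ |
| $\kappa$ | $\max\{C_{\rm rc},C_{\rm dc}\}$ |
| $\mathcal T$, $\mathcal P$ | allowed price pairs, and the positive prices in them |
| $\lambda$, $h$ | value of stored energy, and price of battery usage |
| $\mathcal G(B)$ | minimax long-run gap to $T$-slot look-ahead |

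## II. System Model

We use the model of [1]. In slot $t=0,\dots,T_o-1$, the controller observes the input $\boldsymbol\mu_t=[W_t,S_t,P_{b,t},P_{s,t}]$ and then chooses nonnegative energy flows. The load $W_t\ge0$ and the renewable generation $S_t\ge0$ are arbitrary.

*1) Renewable source:* The amount $S_{w,t}=\min\{W_t,S_t\}$ serves the load. Amounts $S_{c,t}$ and $S_{s,t}$ are stored and sold, with $S_{c,t}+S_{s,t}\le S_t-S_{w,t}$.

*2) Grid:* The customer buys $E_t$ at price $P_{b,t}$ and sends $Q_t\le E_t$ of it to the battery. Sales earn $P_{s,t}$ per unit. The pair $(P_{b,t},P_{s,t})$ lies in a known nonempty compact set $\mathcal T$, the *tariff*, whose pairs satisfy $P_b>P_s\ge0$. The pairs may occur in any order. Let $\mathcal P$ be the set of positive buying and selling prices in $\mathcal T$, and $P^{\max}$ its largest element.

*3) Battery storage:* The battery supplies $F_{d,t}$ to the load and sells $F_{s,t}$. It cannot charge and discharge in the same slot, and

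$$\begin{gathered}S_{c,t}+Q_t\le R_{\max},\quad F_{d,t}+F_{s,t}\le D_{\max},\quad F_{s,t}+S_{s,t}\le U_{\max},\\ W_t=E_t-Q_t+S_{w,t}+F_{d,t}.\end{gathered}\tag{2}$$

With efficiencies $\eta_c,\eta_d\in(0,1]$, the level changes by $x_t=\eta_c(S_{c,t}+Q_t)-(F_{d,t}+F_{s,t})/\eta_d$, so $|x_t|\le\Gamma$. Measuring the level from its minimum, we require $B_{t+1}=B_t+x_t\in[0,B]$. The initial level is arbitrary.

The entry cost is $x_{e,t}=C_{\rm rc}1\{x_t>0\}+C_{\rm dc}1\{x_t<0\}$. The usage cost $C(\cdot)$ is convex, nondecreasing and continuously differentiable on $[0,\Gamma]$.

## III. Problem Formulation

Problem **P1** is to minimize, subject to the constraints above,

$$u=\frac1{T_o}\sum_t\big[E_tP_{b,t}-(F_{s,t}+S_{s,t})P_{s,t}+x_{e,t}\big]+C\Big(\frac1{T_o}\sum_t|x_t|\Big).\tag{3}$$

Let $T_o=MT$, and let frame $\mathcal F_m$ consist of slots $mT,\dots,(m+1)T-1$. The *$T$-slot look-ahead policy* solves **P1** on each frame with the inputs of that frame known, starting from the level it last reached. We break ties in favor of the lowest final level. Let $u_m^{\rm opt}$ be its average cost in frame $m$. We study

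$$\mathcal G(B)=\limsup_{M\to\infty}\ \inf_\pi\ \sup_{\{\boldsymbol\mu_t\}}\ \mathbb E\Big[u^\pi-\frac1M\sum_{m=0}^{M-1}u_m^{\rm opt}\Big],\tag{4}$$

where $\pi$ ranges over feasible real-time policies, possibly randomized, that know $\mathcal T$, $T$ and $M$. Our bounds are expressed through the *effective number of prices*

$$K(\epsilon)=\frac{\Gamma}{2\epsilon}\,|\mathcal P|_{(\kappa+\epsilon)/\Gamma},\qquad\epsilon>0.\tag{5}$$

By (1), $K(\epsilon)\ge1+\kappa/\epsilon$. If $\kappa=0$ and there are $k$ prices, then $K(\epsilon)\le k$, with equality for small $\epsilon$.

### A. Summary of Our Approach

We reduce each slot to the choice of $x_t$ and study the best choice as a function of the value $\lambda$ of stored energy. This choice can jump by an amount $a$ only within distance $\kappa/a$ of a marginal price. Our Lyapunov function therefore assigns most of the battery's range to values near those prices.

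For the lower bound, we vary the load and the unused part of the export limit. This spreads the entry cost over different amounts of energy and produces an interval of break-even values from a single price. We then let $\lambda$ perform a random walk on these values.

### B. Problem Transformation

Define $e(x)=\max\{x/\eta_c,\eta_dx\}$ and $\phi_t(z)=P_{b,t}[z]^+-P_{s,t}\min\{[-z]^+,U_{\max}\}$.

**Lemma 1.** Apart from the level constraint, the feasible changes in slot $t$ form the interval

$$X_t=\big[-\min\{D_{\max},[W_t-S_t]^++U_{\max}\}/\eta_d,\ r\big].$$

The least net bill for a change $x\in X_t$ is $\phi_t(W_t-S_t+e(x))$.

*Proof:* See Appendix A.

We subtract the bill $\phi_t(W_t-S_t)$ from the cost of every policy, which leaves (4) unchanged. The cost of slot $t$, without usage cost, becomes

$$c_t(x)=g_t(x)+C_{\rm rc}1\{x>0\}+C_{\rm dc}1\{x<0\},$$

where $g_t(x)=\phi_t(W_t-S_t+e(x))-\phi_t(W_t-S_t)$. Both $\phi_t$ and $e$ are convex, nondecreasing and piecewise linear, and hence so is $g_t$. Its slopes lie in $\mathcal V^c=\{0\}\cup\mathcal P/\eta_c$ for $x>0$, and in $\mathcal V^d=\{0\}\cup\eta_d\mathcal P$ for $x<0$.

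For $h\ge0$, define

$$f_t(\lambda,h)=\max_{x\in X_t}\big[\lambda x-h|x|-c_t(x)\big],\qquad C^*(h)=\max_{\gamma\in[0,\Gamma]}[h\gamma-C(\gamma)].\tag{6}$$

A maximizing $x$ exists because $c_t$ is lower semicontinuous. We call it a *best response* at $(\lambda,h)$.

**Lemma 2.** (a) For any $\lambda_m\in[0,P^{\max}]$ and $h_m\ge0$,

$$T\sum_mu_m^{\rm opt}\ge-\sum_m\Big[\sum_{t\in\mathcal F_m}f_t(\lambda_m,h_m)+TC^*(h_m)\Big]-P^{\max}B.$$

(b) Suppose a schedule $x_t\in X_t$ for frame $m$ first charges a total of at most $B$, and afterwards discharges the same total. Then $u_m^{\rm opt}$ is at most its average cost.

*Proof:* See Appendix B.

These are the only properties of the benchmark that we use. They also hold if $u_m^{\rm opt}$ is the least cost with zero net change over the frame and no level constraint. Our theorems therefore cover that version of the benchmark too.

Let $\mathcal V_h=(\mathcal V^c+h)\cup(\mathcal V^d-h)$.

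**Lemma 3.** If $x_1,x_2$ are best responses to the same input at $(\lambda_1,h)$ and $(\lambda_2,h)$, with $\lambda_1\le\lambda_2$, then

$$|x_2-x_1|\cdot\operatorname{dist}([\lambda_1,\lambda_2],\mathcal V_h)\le\kappa.$$

*Proof:* See Appendix C.

### C. A Lyapunov Function Adapted to the Tariff

*1) Construction:* Fix $\epsilon>0$. For $i\in\{c,d\}$, let

$$\psi^i(v)=\frac1\epsilon\min\Big\{2\Gamma,\frac{\kappa+\epsilon}{\operatorname{dist}(v,\mathcal V^i)}\Big\}^2,\qquad\psi_h(v)=\psi^c(v-h)+\psi^d(v+h).\tag{7}$$

Define a target level and a Lyapunov function by

$$\bar B_h(v)=T\Gamma+T\int_v^\infty\psi_h(s)\,ds,\qquad L_h(b)=\max_{\lambda\in[0,P^{\max}]}\int_0^\lambda(\bar B_h(v)-b)\,dv.\tag{8}$$

Since $\bar B_h$ is strictly decreasing, the maximizer $\theta_h(b)$ is unique. It solves $\bar B_h(\lambda)=b$ if a solution exists in $[0,P^{\max}]$, and is an endpoint otherwise. A linear target level would give the usual quadratic function.

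**Lemma 4.** Suppose that

$$B\ge50\,T\Gamma K(\epsilon)/\eta_c.\tag{9}$$

Then, for all $v$, all $h,h'\ge0$ and all $b\in[0,B]$,

$$T\Gamma<\bar B_h(v)<B-T\Gamma,\qquad0\le L_h(b)\le P^{\max}B,\qquad|L_h(b)-L_{h'}(b)|\le B|h-h'|.$$

*Proof:* See Appendix D.

*2) Drift-plus-cost bound:* The next lemma is the main step of the upper bound.

**Lemma 5.** Let $x_t$, $t\in\mathcal F_m$, be best responses at $(\theta_h(b),h)$. Put $b'=b+\sum_{t\in\mathcal F_m}x_t$ and $\lambda'=\theta_h(b')$. Then

$$L_h(b')-L_h(b)+\sum_{t\in\mathcal F_m}\big[c_t(x_t)+h|x_t|\big]\le T\epsilon-\sum_{t\in\mathcal F_m}f_t(\lambda',h).$$

*Proof:* See Appendix E.

## IV. Real-Time Control Algorithm

The algorithm sets the value of stored energy at the start of each frame and holds it fixed during the frame.

**Algorithm 1.** Set $h_0=0$ and $\alpha=C'(\Gamma)/(\Gamma\sqrt M)$. In frame $m$:

1. Set $\lambda_m=\theta_{h_m}(B_{mT})$.
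2. In each slot, observe $\boldsymbol\mu_t$ and choose a best response $x_t$ at $(\lambda_m,h_m)$ of least absolute value. Apply it with the flows given in Appendix A.
3. Let $y_m=\frac1T\sum_{t\in\mathcal F_m}|x_t|$, and let $\gamma_m$ attain $C^*(h_m)$.
4. Let $h_{m+1}$ be the projection of $h_m+\alpha(y_m-\gamma_m)$ onto $[0,C'(\Gamma)]$.

Step 2 compares at most five candidates: zero, the endpoints of $X_t$, and the points at which $W_t-S_t+e(x)$ equals $0$ or $-U_{\max}$.

**Proposition 1.** Under (9), Algorithm 1 keeps $B_t\in[0,B]$ for all inputs and every initial level.

*Proof:* See Appendix F.

## V. Performance Analysis

### A. Sufficient Capacity

**Theorem 1.** Let $\epsilon>0$ and let $B$ satisfy (9). For all inputs and all $M,T\ge1$, the cost $u$ of Algorithm 1 satisfies

$$u-\frac1M\sum_mu_m^{\rm opt}\le\epsilon+\frac{2P^{\max}B}{T_o}+\frac{C'(\Gamma)(\Gamma+B/T)}{\sqrt M}.$$

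In particular, $\mathcal G(B)\le\epsilon$.

*Proof:* See Appendix G.

*Remark:* We do not rely on [1, Theorem 1], which needs a correction for lossy batteries. In the notation of [1], the last estimate of its Appendix B requires $Z_t\ge0$. To see the effect, take $C\equiv0$, $\kappa=0$, $\Delta_a=0$, fixed prices, $W_t=D_{\max}$ and $S_t=0$. The algorithm of [1] charges at full rate when $Z_t-g(H_t)+VP_b<0$ and discharges at full rate when this quantity is positive. It can be zero for only countably many $V$. For all other $V$, the battery cycles forever within a bounded range, at a long-run cost per slot of

$$P_bR_{\max}D_{\max}\,\frac{1/\eta_d-\eta_c}{\eta_cR_{\max}+D_{\max}/\eta_d}$$

above that of staying idle. If $\eta_c\eta_d<1$, this is positive and independent of the capacity.

### B. Necessary Capacity

Let $T\ge3$, $n=\lfloor T/3\rfloor\ge T/5$ and $h=C'(2nr/T)$. Call $\lambda\in[0,P^{\max}]$ *admissible* if the following inputs exist, with best responses taken at $(\lambda,h)$:

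- a *charging input*, to which $r$ is a best response;
- a *tie input* of some size $w\in[r/4,r/2]$, to which both $0$ and $-w$ are best responses;
- for each size $w'\in[r/2,r]$, a *discharging input*, to which $-w'$ is a best response.

**Proposition 2.** Suppose there are $N+1\ge2$ admissible values at mutual distance at least $\delta>0$. If $nr\le B\le nrN/4$, then

$$\mathcal G(B)\ge\frac{\delta}{2NT}\Big(\frac{nrN}4-B\Big).$$

*Proof:* See Appendix H.

We construct admissible values under three conditions.

- **(A1)** $0<r\le\min\{D_{\max},U_{\max}\}/\eta_d$.
- **(A2)** $C_{\rm rc}\le C_{\rm dc}$, so that $\kappa=C_{\rm dc}$.
- **(A3)** $\eta_dp\ge2C'(\Gamma)+5\kappa/r$ for every $p\in\mathcal P$.

The battery simulated in [1] satisfies (A1) and (A2). Condition (A3) says that storing free energy and releasing it at any positive price covers the degradation costs with a margin. It allows zero selling prices and is automatic when there are no degradation costs. If it fails, the lower bound for any compact subset of $\mathcal T$ that satisfies it still applies.

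**Lemma 6.** Under (A1)–(A3), there is a set $\tilde{\mathcal P}\subseteq\mathcal P$ with two properties. For each $p\in\mathcal P$, some $\tilde p\in\tilde{\mathcal P}$ satisfies $0\le\eta_d(p-\tilde p)\le8\kappa/r$. Every point of

$$\mathcal A=\bigcup_{p\in\tilde{\mathcal P}}\big[\eta_dp-h-4\kappa/r,\ \eta_dp-h-2\kappa/r\big]$$

is admissible.

*Proof:* See Appendix I.

**Theorem 2.** Assume (A1)–(A3) and $T\ge3$, and let $\epsilon>0$. If

$$Tr/3\le B\le10^{-5}\,\eta_d\,(r/\Gamma)^2\;T\Gamma K(\epsilon),\tag{10}$$

then $\mathcal G(B)\ge\epsilon$. This holds even if inputs are restricted to $W_t\le D_{\max}$ and $S_t\le U_{\max}+R_{\max}$.

*Proof:* See Appendix J.

The ratio of the threshold in (9) to the upper limit in (10) does not depend on the tariff, the entry cost, the usage cost, $T$ or $\epsilon$.

## VI. Results for Specific Tariffs

Throughout this section, assume (A1)–(A3), $T\ge3$ and $B\ge Tr/3$.

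**Corollary 1.** If $\kappa=0$ and $\mathcal P$ has $k$ elements, then $\mathcal G(B)\le0$ for $B\ge50kT\Gamma/\eta_c$, and $\mathcal G(B)>0$ for $B<(k-1)Tr/20$. If $\kappa>0$ or $\mathcal P$ is infinite, then $\mathcal G(B)>0$ for every $B\ge Tr/3$.

**Corollary 2.** Suppose $\Lambda=|\mathcal P|_{\kappa/\Gamma}$ is positive. For all sufficiently large $B/T$,

$$5\cdot10^{-6}\,\eta_d\,\frac{Tr^2\Lambda}{B}\le\mathcal G(B)\le\frac{50}{\eta_c}\,\frac{T\Gamma^2\Lambda}{B}.$$

The left inequality holds for every $B\ge Tr/3$. If $\kappa>0$, the right one holds whenever its right side is at most $\kappa$.

*Proof:* See Appendix K for both corollaries.

In the following examples, the efficiencies and $r/\Gamma$ are fixed and $B/T$ is large.

*1) Continuous prices:* If $\mathcal P$ is an interval of length $\Delta>0$ with $\Delta\ge\kappa/\Gamma$, the gap is $\Theta(T\Gamma^2\Delta/B)$. The order $T/B$ stated in [1] cannot be improved here.

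*2) Flat tariff:* If $\mathcal T$ is a single pair and $\kappa>0$, then $2\kappa/\Gamma\le\Lambda\le4\kappa/\Gamma$. The gap is $\Theta(T\Gamma\kappa/B)$ for all $B\ge200\,T\Gamma/\eta_c$. It is proportional to the entry cost, and its order does not involve the prices. Only load and generation are uncertain in this case.

*3) Staged tariffs:* With $\kappa>0$ and $k$ prices at least $2\kappa/\Gamma$ apart, the gap is $\Theta(kT\Gamma\kappa/B)$. With $\kappa=0$, capacity $O(kT\Gamma)$ removes the gap, however the prices are spaced. If the stages follow a published schedule, the upper bounds remain valid, but our lower bounds need not.

*4) Intermediate rates:* If $\kappa=0$ and $|\mathcal P|_\ell=\Theta(\ell^{1-d})$ as $\ell\to0$, with $0<d<1$, then $K(\epsilon)=\Theta(\epsilon^{-d})$. For fixed $\mathcal P$ and $\Gamma$, Theorems 1 and 2 give a gap of $\Theta((T/B)^{1/d})$.

## VII. Conclusion

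We showed that capacity of order $T\Gamma K(\epsilon)$ brings real-time bidirectional control within $\epsilon$ of $T$-slot look-ahead in the long run. Under (A1)–(A3), with $T\ge3$ and $B\ge Tr/3$, no smaller order suffices. The entry cost, which is absent from the bound of [1], then decides whether a finite tariff permits a zero gap. Sharp constants remain open, as does the exact order when (A1)–(A3) fail.

## Appendix A: Proof of Lemma 1

We omit the index $t$. Since $Q\le E$, (2) gives $F_d\le[W-S]^+$. With the rate and export limits, this yields $x\in X$.

Charging and discharging are exclusive, so $S_c+Q-F_d-F_s=e(x)$. Put $z=W-S+e(x)$ and $Y=F_s+S_s\in[0,U_{\max}]$. By (2),

$$E-Y=z+(S-S_w-S_c-S_s)\ge z.$$

The bill is therefore at least $P_b[z+Y]^+-P_sY\ge\phi(z)$.

For any $x\in X$, the following flows attain this bound. Charge from surplus generation before buying, and discharge to the load before selling. Then sell the remaining generation up to the export limit. ∎

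## Appendix B: Proof of Lemma 2

(a) Let $\hat x_t$ be the look-ahead schedule and $\hat B_m$ its level at the start of frame $m$. We claim that $\hat B_{m+1}\le\hat B_m$. Otherwise the frame has a last charging slot, and all later levels in the frame are at least $\hat B_{m+1}>0$. Slightly reducing that charge is feasible and does not raise the cost, because $g_t$ and $C$ are nondecreasing. This contradicts the tie-breaking rule.

By (6),

$$Tu_m^{\rm opt}\ge\sum_{t\in\mathcal F_m}\big[c_t(\hat x_t)+h_m|\hat x_t|\big]-TC^*(h_m)\ge\lambda_m(\hat B_{m+1}-\hat B_m)-\sum_{t\in\mathcal F_m}f_t(\lambda_m,h_m)-TC^*(h_m).$$

The first term on the right is at least $P^{\max}(\hat B_{m+1}-\hat B_m)$. Summing over $m$ proves (a).

(b) From any starting level, follow the schedule but stop charging when the battery is full. The level after charging is at least the scheduled total, so all discharges are feasible. Reducing charges does not raise the cost. ∎

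## Appendix C: Proof of Lemma 3

Assume $x_1\ne x_2$ and $z=\operatorname{dist}([\lambda_1,\lambda_2],\mathcal V_h)>0$. The convex function $\tilde g(x)=g_t(x)+h|x|$ has slopes in $\mathcal V_h$. Each slope is thus at most $\lambda_1-z$ or at least $\lambda_2+z$. Hence there is a point $x^\circ\in X_t$ such that, for every $\lambda\in[\lambda_1,\lambda_2]$, the function $\lambda x-\tilde g(x)$ has slope at least $z$ to the left of $x^\circ$ and at most $-z$ to its right.

Consider $x\notin\{0,x^\circ\}$. If $x$ has the sign of $x^\circ$, it pays the same entry cost and is strictly worse than $x^\circ$. Otherwise it is strictly worse than $0$. Therefore $\{x_1,x_2\}=\{0,x^\circ\}$. At the value $\lambda\in\{\lambda_1,\lambda_2\}$ where $0$ is a best response,

$$\kappa\ge\lambda x^\circ-\tilde g(x^\circ)\ge z|x^\circ|.\qquad∎$$

## Appendix D: Proof of Lemma 4

Put $\ell=(\kappa+\epsilon)/\Gamma$. Integrating over level sets and using (1),

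$$\int\psi^i=\frac{4\Gamma^2}\epsilon\int_0^1|\mathcal V^i|_{\ell/(2\sqrt s)}\,ds\le\frac{8\Gamma^2}\epsilon|\mathcal V^i|_{\ell/2}.$$

Also by (1),

$$|\{0\}|_{\ell/2}\le\tfrac12|\mathcal P|_\ell,\qquad|\mathcal P/\eta_c|_{\ell/2}\le|\mathcal P|_\ell/\eta_c,\qquad|\eta_d\mathcal P|_{\ell/2}\le\eta_d|\mathcal P|_{\ell/\eta_d}\le|\mathcal P|_\ell.$$

It follows that

$$\int\psi_h\le\frac{24\Gamma^2}{\epsilon\eta_c}|\mathcal P|_\ell=\frac{48\Gamma K(\epsilon)}{\eta_c}.$$

Since $K(\epsilon)\ge1$, (9) gives $T\int\psi_h\le B-2T\Gamma$. As $\psi_h>0$, the bounds on $\bar B_h$ follow. The bounds on $L_h$ then follow from (8).

Let $N^i(v)=\int_v^\infty\psi^i$. The derivative of $\int_0^\lambda N^c(v-h)\,dv$ with respect to $h$ is $N^c(-h)-N^c(\lambda-h)$, whose absolute value is at most $\int\psi^c$. The same argument applies to $N^d(v+h)$. Thus the integral defining $L_h$ is $B$-Lipschitz in $h$ for each $\lambda$, and so is its maximum. ∎

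## Appendix E: Proof of Lemma 5

Let $\lambda=\theta_h(b)$ and $D=\int_\lambda^{\lambda'}\int_\lambda^v\psi_h(s)\,ds\,dv$.

*1) Drift:* Optimality of $\lambda$ in (8) gives $(\bar B_h(\lambda)-b)(\lambda'-\lambda)\le0$. Hence

$$\begin{aligned}L_h(b')-L_h(b)&=-\lambda'(b'-b)+\int_\lambda^{\lambda'}(\bar B_h(v)-b)\,dv\\&\le-\lambda'(b'-b)+\int_\lambda^{\lambda'}(\bar B_h(v)-\bar B_h(\lambda))\,dv=-\lambda'\sum_{t\in\mathcal F_m}x_t-TD.\end{aligned}\tag{11}$$

*2) Cost:* We show that in each slot

$$c_t(x_t)+h|x_t|-\lambda'x_t+f_t(\lambda',h)\le D+\epsilon.\tag{12}$$

Assume $\lambda'>\lambda$. The case $\lambda'<\lambda$ is symmetric, and equality is trivial. Let $x(v)$ be a best response at $(v,h)$. It is a subgradient of the convex function $f_t(\cdot,h)$. So $a(v)=x(v)-x_t$ is nondecreasing on $(\lambda,\lambda']$, with values in $[0,2\Gamma]$, and the left side of (12) equals

$$f_t(\lambda',h)-f_t(\lambda,h)-(\lambda'-\lambda)x_t=\int_\lambda^{\lambda'}a(v)\,dv.$$

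The points with $a(v)(v-\lambda)<\epsilon$ form an initial interval, with right endpoint $v^*$. By monotonicity, $a(v)\le\epsilon/(v^*-\lambda)$ for $v<v^*$. These points contribute at most $\epsilon$ to the integral.

Take any other $v$ and write $a=a(v)>0$. By Lemma 3, some $v_0\in[\lambda,v]$ has $\operatorname{dist}(v_0,\mathcal V_h)\le\kappa/a$. Since $v-\lambda\ge\epsilon/a$, there is a subinterval of $[\lambda,v]$ of length $\epsilon/a$ that contains $v_0$. Its points are within $(\kappa+\epsilon)/a$ of $\mathcal V_h$, so $\psi_h\ge a^2/\epsilon$ on it by (7). Therefore $a(v)\le\int_\lambda^v\psi_h$, and these points contribute at most $D$.

This proves (12). Summing it over the frame and adding (11) proves the lemma. ∎

## Appendix F: Proof of Proposition 1

The level moves by at most $T\Gamma$ within a frame, and $B>2T\Gamma$. It suffices to consider frames that start within $T\Gamma$ of a boundary.

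If $B_{mT}\ge B-T\Gamma$, then $\lambda_m=0$ by Lemma 4. Every $x>0$ has a nonpositive objective in (6), so Step 2 does not charge.

If $B_{mT}\le T\Gamma$, then $\lambda_m=P^{\max}$. For $x<0$ we have $g_t(x)\ge\eta_dP^{\max}x$, so the objective is nonpositive and Step 2 does not discharge. ∎

## Appendix G: Proof of Theorem 1

Let $\bar y=\frac1M\sum_my_m$ and $\bar h=C'(\bar y)$. Projection does not increase the distance to $\bar h$, so

$$(h_{m+1}-\bar h)^2\le(h_m-\bar h)^2+2\alpha(h_m-\bar h)(y_m-\gamma_m)+\alpha^2\Gamma^2.$$

Summing gives $\sum_m(\bar h-h_m)(y_m-\gamma_m)\le C'(\Gamma)\Gamma\sqrt M$. If $C'(\Gamma)=0$, this is trivial. By convexity, $C(\bar y)\le C(\gamma_m)+\bar h(\bar y-\gamma_m)$ for every $m$. Hence

$$MC(\bar y)\le\sum_m\big[C(\gamma_m)+\bar h(y_m-\gamma_m)\big]\le\sum_m\big[h_my_m-C^*(h_m)\big]+C'(\Gamma)\Gamma\sqrt M.\tag{13}$$

Since $|h_{m+1}-h_m|\le\alpha\Gamma$, Lemma 4 gives

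$$\sum_m\big[L_{h_m}(B_{mT})-L_{h_m}(B_{(m+1)T})\big]\le P^{\max}B+BC'(\Gamma)\sqrt M.\tag{14}$$

Put $\lambda_m'=\theta_{h_m}(B_{(m+1)T})$. Starting from $T_ou=\sum_tc_t(x_t)+TMC(\bar y)$, apply (13), Lemma 5 and (14) to obtain

$$T_ou\le-\sum_m\Big[\sum_{t\in\mathcal F_m}f_t(\lambda_m',h_m)+TC^*(h_m)\Big]+T_o\epsilon+P^{\max}B+C'(\Gamma)(T\Gamma+B)\sqrt M.$$

Now apply Lemma 2(a) with the values $\lambda'_m$ and divide by $T_o$. ∎

## Appendix H: Proof of Proposition 2

*1) The hidden value:* Let $v_0<\dots<v_N$ be the admissible values. Put $\delta_i=v_i-v_{i-1}$ and

$$\sigma=\Big(2\sum_{i=1}^N1/\delta_i\Big)^{-1}\ge\frac\delta{2N}.$$

Let $\xi_0,\dots,\xi_M$ be the stationary Markov chain for which $(\xi_m,\xi_{m+1})$ equals each of $(v_{i-1},v_i)$ and $(v_i,v_{i-1})$ with probability $\sigma/\delta_i$. It is independent of the policy's randomness. Its conditional drift is zero at interior values and negative at $v_N$. Moreover,

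$$\mathbb E\big[(\xi_{m+1}-\xi_m)1\{\xi_m=v_0\}\big]=\sigma,\qquad\mathbb E[\xi_m-\xi_{m+1}]^+=N\sigma.\tag{15}$$

*2) The inputs:* Fix in advance the inputs that make each $v_i$ admissible. Let $w_m$ be the size of the tie input at $\xi_m$, and let $I_m=1\{\xi_{m+1}<\xi_m\}$. The table defines the inputs of frame $m$, a value $\zeta_t$ for each slot, and a reference schedule $x_t^*$.

| Slots | Value $\zeta_t$ | Input at that value | $x_t^*$ |
|---|---|---|---|
| first $n$ | $\xi_m$ | charging | $r$ |
| next $n$ | $\xi_m$ | tie | $-I_mw_m$ |
| next $n$ | $\xi_{m+1}$ | discharging, of size $r-I_mw_m$ | $-(r-I_mw_m)$ |
| last $T-3n$ | $\xi_{m+1}$ | tie | $0$ |

Each $x_t^*$ is a best response at $(\zeta_t,h)$. In every frame, the reference schedule charges $nr\le B$ and then discharges $nr$. Its average usage is always $y=2nr/T$. By Lemma 2(b),

$$T\sum_mu_m^{\rm opt}\le\sum_t\big[\zeta_tx_t^*-f_t(\zeta_t,h)\big]+T_o\big(C(y)-hy\big).$$

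Since $h=C'(y)$, we have $C(s)\ge C(y)+h(s-y)$ for all $s\in[0,\Gamma]$. By (6), any policy $\pi$ with changes $x_t$ therefore satisfies

$$T_ou^\pi\ge\sum_t\big[\zeta_tx_t-f_t(\zeta_t,h)\big]+T_o\big(C(y)-hy\big).$$

Subtracting,

$$T_ou^\pi-T\sum_mu_m^{\rm opt}\ge\sum_t\zeta_tx_t-\sum_t\zeta_tx_t^*.\tag{16}$$

*3) The reference schedule:* From the table,

$$\sum_{t\in\mathcal F_m}\zeta_tx_t^*=nr(\xi_m-\xi_{m+1})-nw_m[\xi_m-\xi_{m+1}]^+.$$

By stationarity, (15) and $w_m\ge r/4$, its expectation is at most $-nrN\sigma/4$.

*4) The real-time policy:* Let $b_m\in[0,B]$ be its level after the first $2n$ slots of frame $m$. Summation by parts gives

$$\sum_t\zeta_tx_t=\xi_MB_{T_o}-\xi_0B_0-\sum_mb_m(\xi_{m+1}-\xi_m).$$

The level $b_m$ depends only on $\xi_0,\dots,\xi_m$ and the policy's randomness. The drift is positive only at $v_0$, so (15) gives $\mathbb E[b_m(\xi_{m+1}-\xi_m)]\le B\sigma$. Thus $\mathbb E\sum_t\zeta_tx_t\ge-P^{\max}B-MB\sigma$.

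Substituting both estimates in (16),

$$\mathbb E\Big[u^\pi-\frac1M\sum_mu_m^{\rm opt}\Big]\ge\frac\sigma T\Big(\frac{nrN}4-B\Big)-\frac{P^{\max}B}{T_o}.$$

Some fixed input sequence attains at least this average. Use $\sigma\ge\delta/(2N)$ and let $M\to\infty$. ∎

## Appendix I: Proof of Lemma 6

*1) A family of inputs:* Let $\mathcal T^+$ consist of $\mathcal T$ and all pairs $(p,0)$ in which $p$ is a positive selling price. For $(p,p')\in\mathcal T^+$ and $w\in(0,r]$, define an input $\boldsymbol\mu(p,p',w)$ as follows.

- If $(p,p')\in\mathcal T$, use these prices with $W=\eta_dw$ and $S=0$.
- Otherwise, use a pair with selling price $p$, together with $W=0$ and $S=U_{\max}-\eta_dw$.

By (A1), the input is valid and $-w$ is feasible. In both cases, $g_t$ has slope $\eta_dp$ on $(-w,0)$, slope $\eta_dp'$ to the left of $-w$, and slopes at least $p/\eta_c$ to the right of $0$. Using (A2), $-w$ is therefore a best response at $(\lambda,h)$ whenever

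$$\eta_dp'\le\lambda+h\le\eta_dp-\kappa/w.\tag{17}$$

If the right inequality is an equality, $0$ is also a best response.

*2) The set $\tilde{\mathcal P}$:* Fix a pair $(P^{\max},q)\in\mathcal T$. Let $\tilde{\mathcal P}$ consist of the $p\in\mathcal P$ such that

- (i) some $(p,p')\in\mathcal T^+$ has $\eta_d(p-p')\ge4\kappa/r$, and
- (ii) $\eta_d(p-q)\notin(0,4\kappa/r)$.

By (A3), every positive selling price satisfies (i). If $p$ fails (i), it is thus a buying price, and we replace it by a selling price paired with it. If the resulting price fails (ii), we replace it by $q$. Each replacement lowers $\eta_dp$ by less than $4\kappa/r$, so by (A3) it gives a positive selling price. The final price lies in $\tilde{\mathcal P}$. This proves the first property.

*3) Admissibility:* Write $\lambda\in\mathcal A$ as $\eta_dp-h-\kappa/w$, with $p\in\tilde{\mathcal P}$ and $w\in[r/4,r/2]$. By (A3) and $h\le C'(\Gamma)$, we have $h+\kappa/r\le\lambda\le P^{\max}$.

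For the charging input, take $W=0$ and $S=U_{\max}+R_{\max}$. Then $g_t\equiv0$, and $r$ is a best response because $(\lambda-h)r\ge\kappa\ge C_{\rm rc}$.

For the tie input, take $\boldsymbol\mu(p,p',w)$ with $p'$ from (i). Then (17) holds with equality on the right.

For a discharging input of size $w'\in[r/2,r]$, note that $\kappa/w'\le2\kappa/r\le\kappa/w$. If $p\le q$, then $\boldsymbol\mu(q,0,w')$ satisfies (17). If $p>q$, then (ii) gives $\lambda+h\ge\eta_dq$, and $\boldsymbol\mu(P^{\max},q,w')$ satisfies (17).

All these inputs have $W\le D_{\max}$ and $S\le U_{\max}+R_{\max}$. ∎

## Appendix J: Proof of Theorem 2

Put $\delta=80\epsilon/r$ and $\rho=\kappa/r+\delta\ge(\kappa+\epsilon)/\Gamma$. Choose a largest subset of $\mathcal A$ whose points are at least $\delta$ apart, and let $N+1$ be its size. Every point of $\mathcal A$ is within $\delta$ of this subset, so

$$4\delta(N+1)\ge|\mathcal A|_\delta=|\eta_d\tilde{\mathcal P}|_\rho.$$

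By Lemma 6, every point of $\eta_d\mathcal P$ is within $4\kappa/r$ of the translate $\eta_d\tilde{\mathcal P}+4\kappa/r$. With (1) and (5), this gives

$$5|\eta_d\tilde{\mathcal P}|_\rho\ge|\eta_d\tilde{\mathcal P}|_{\rho+4\kappa/r}\ge|\eta_d\mathcal P|_\rho\ge\eta_d|\mathcal P|_\rho\ge\frac{2\eta_d\epsilon K(\epsilon)}\Gamma.$$

Hence $N+1\ge Y/800$, where $Y=\eta_drK(\epsilon)/\Gamma$.

Condition (10) reads $Tr/3\le B\le10^{-5}TrY$. It implies $Y\ge10^5/3$, and so $N\ge Y/1600$. Therefore

$$nr\le B\le\frac{TrY}{64000}\le\frac{nrN}8.$$

Proposition 2 now gives $\mathcal G(B)\ge\delta nr/(16T)\ge\delta r/80=\epsilon$. ∎

## Appendix K: Proofs of Corollaries 1 and 2

*1) Corollary 1:* Suppose $\kappa=0$ and there are $k$ prices. Then $K(\epsilon)\le k$, so for $B\ge50kT\Gamma/\eta_c$ Theorem 1 applies with every $\epsilon>0$. Lemma 6 gives $k$ distinct admissible values. Proposition 2 then gives a positive gap for $B<nr(k-1)/4$, and $n\ge T/5$.

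If $\kappa>0$, then $K(\epsilon)\ge1+\kappa/\epsilon$. If $\mathcal P$ is infinite, then for each $k$ we have $K(\epsilon)\ge k$ once $\epsilon$ is small. In both cases $K(\epsilon)\to\infty$ as $\epsilon\to0$, so (10) holds for some $\epsilon>0$.

*2) Corollary 2:* We always have $K(\epsilon)\ge\Gamma\Lambda/(2\epsilon)$. Thus (10) holds with $\epsilon=5\cdot10^{-6}\eta_dTr^2\Lambda/B$, which gives the lower bound.

For the upper bound, take $\epsilon=50T\Gamma^2\Lambda/(\eta_cB)$. Then (9) holds as soon as $|\mathcal P|_{(\kappa+\epsilon)/\Gamma}\le2\Lambda$. This is true for small $\epsilon$ by continuity of measure, and for $\epsilon\le\kappa$ by (1). ∎
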